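\documentclass[11pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amssymb, url, hyperref, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\CF}{\mathrm{CF}}
\newcommand{\LT}{\mathrm{LT}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\dfn}[1]{\textbf{#1}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\title{Small Canonical Forms with Only Large Gr\"obner Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code records which sets of neurons fire together. Its neural ideal is generated by the canonical form, and also by each of its Gr\"obner bases. Garcia {\em et al.}\ proved that a canonical form which is a Gr\"obner basis is the only reduced one. Without this hypothesis, must some Gr\"obner basis still be comparable in size to the canonical form? We show that this fails by the largest possible exponential margin. On $n$ neurons, we construct a canonical form with $O(n^2)$ elements, of degree at most five, for which every Gr\"obner basis, under every monomial ordering, has at least $3^{n-o(n)}$ elements. No reduced Gr\"obner basis of a neural ideal has more than $3^n$. We also find the degree at which exponential growth becomes unavoidable. A canonical form of degree four can force $3^{\lfloor n/6\rfloor}$ elements under every ordering, whereas in degree at most three every reduced lexicographic basis has $O(n^3)$ elements. The choice of ordering matters here: in degree three, every graded ordering can require $2^{\lfloor n/4\rfloor}$ elements.

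\smallskip
\noindent {\bf Keywords:} neural code, canonical form, Gr\"obner basis, standard monomial, down-shift

\smallskip
\noindent {\bf MSC classes:} 13P10 (Primary), 13P25, 05D05
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When each neuron in a population responds to a region of a stimulus space, the population's firing patterns reveal how these regions, the {\em receptive fields}, meet and cover one another. Curto, Itskov, Veliz-Cuba, and Youngs encoded this information in the {\em neural ideal}. They singled out a generating set, the {\em canonical form}, which lists all minimal relationships among the receptive fields~\cite{neural-ring}.

Garcia, Garc\'{\i}a Puente, Kruse, Liu, Miyata, Petersen, Phillipson, and Shiu compared the canonical form with Gr\"obner bases~\cite{garcia}. By their main theorem, once the canonical form is a Gr\"obner basis for one monomial ordering, it is the reduced Gr\"obner basis for all of them. In their experiments, Gr\"obner bases were usually the quicker of the two to compute, although some codes on nine neurons took hours. They proposed Gr\"obner bases as a route to better canonical-form algorithms.

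Here we ask how much of their theorem survives when its hypothesis is dropped. A Gr\"obner basis can be far smaller than the canonical form: for the even-weight code on $n$ neurons, the two have $n$ and $2^{n-1}$ elements. One might hope that, for a well-chosen ordering, it is never much larger. The answer is governed by the degree of the canonical form, as Table~\ref{tab:summary} shows. Throughout, the size of a basis is its number of polynomials.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|l|}
\hline
Degree at most & Orderings & Size of the reduced basis & Reference \\ \hline
2 & all & $O(n^2)$ for every code & Proposition~\ref{prop:two} \\
3 & all lexicographic & $O(n^3)$ for every code & Theorem~\ref{thm:lex} \\
3 & all graded & $\geq 2^{\lfloor n/4\rfloor}$ for some code & Theorem~\ref{thm:graded} \\
4 & all & $\geq 3^{\lfloor n/6\rfloor}$ for some code & Theorem~\ref{thm:main}(1) \\
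5 & all & $\geq 3^{n-o(n)}$ for some code & Theorem~\ref{thm:main}(2) \\
$n$ & all & $\leq 3^{n}$ for every code & Theorem~\ref{thm:main}(3) \\ \hline
\end{tabular}
\medskip
\caption{Bounds for large $n$, by degree of the canonical form. In each lower bound, a single code works for all the orderings listed.}
\label{tab:summary}
\end{table}

It is well known that a Gr\"obner basis can be much larger than an arbitrary generating set. The closest example we know is due to van Hoeij~\cite{vanhoeij}: a Boolean ideal with $3m$ variables and $4m+1$ generators whose graded Gr\"obner bases have more than $3^m$ elements. There, however, the $3^m$ elements are squarefree monomials, so they already belong to the canonical form. Our constructions must keep the list of {\em all} minimal pseudo-monomials short. On the positive side, Mastrolilli obtained bounded-degree graded Gr\"obner bases for vanishing ideals of two-variable Boolean constraints~\cite{mastrolilli}, and the first row of Table~\ref{tab:summary} is the analogue for neural ideals. To our knowledge, the bounds in degrees three, four, and five are new.

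Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} contains the lower bounds that hold for all orderings. Section~\ref{sec:small} shows that they cannot be extended to degree three, and Section~\ref{sec:graded} treats graded orderings in that degree. We close with open problems in Section~\ref{sec:discussion}.

\section{Background}\label{sec:background}

We work in $\FF[x_1,\dots,x_n]$ and identify each neuron with its variable. For a set $A$ of variables, $x_A$ denotes their product. We write $\bar x:=1+x$.

\subsection{The neural ideal and its canonical form}

A \dfn{neural code} is a set $C\subseteq\{0,1\}^n$. We identify a codeword with its support when convenient. A \dfn{literal} is a polynomial $x_i$ or $\bar x_i$, and a \dfn{pseudo-monomial} is a product of literals in distinct variables. The empty product $1$ is allowed. The \dfn{subcube} of a pseudo-monomial $f$ is
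\[
Q(f)~:=~\{v\in\{0,1\}^n \mid f(v)=1\}~.
\]
Thus $g$ divides $f$ if and only if $Q(f)\subseteq Q(g)$. Let $\rho_v$ be the pseudo-monomial with $Q(\rho_v)=\{v\}$.

\begin{definition}
The \dfn{neural ideal} of $C$ is $J_C:=\langle \rho_v \mid v\notin C\rangle$. Its \dfn{canonical form} $\CF(J_C)$ consists of the pseudo-monomials in $J_C$ that are minimal under divisibility. The \dfn{degree} of $C$ is the largest degree of an element of $\CF(J_C)$, or $0$ if there is none.
\end{definition}

The canonical form generates $J_C$, and a pseudo-monomial lies in $J_C$ exactly when it vanishes on~$C$~\cite{neural-ring}. The degree is a Helly number: for $d\geq2$, a code has degree at most $d$ when every family of receptive fields and complements of receptive fields with empty intersection has a subfamily of size at most $d$ with empty intersection. Unlike the vanishing ideal $I(C)$, the ideal $J_C$ need not contain the polynomials $x_i\bar x_i$.

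\subsection{Complete sets of pseudo-monomials}

Let $F$ be a set of pseudo-monomials with zero set $C\subseteq\{0,1\}^n$. We call $F$ \dfn{complete} if every subcube disjoint from $C$ lies in $Q(f)$ for some $f\in F$. In that case $\CF(J_C)\subseteq F$.

Suppose that $f=x_if'$ and $g=\bar x_ig'$ have opposite literals in $x_i$ and in no other variable. Their \dfn{resolvent} is the pseudo-monomial $\operatorname{lcm}(f',g')$, which vanishes wherever $f$ and $g$ both do. The following is the classical criterion of Blake and Quine; see~\cite{quine}.

\begin{lemma}\label{lem:quine}
If every resolvent of two members of $F$ is divisible by a member of $F$, then $F$ is complete. In particular, the zero set of pseudo-monomials of degree at most two is a code of degree at most two.
\end{lemma}

\begin{proof}
Suppose not, and let $p$ be a pseudo-monomial of largest degree that vanishes on $C$ and is divisible by no member of $F$. Then $Q(p)$ is not a single point, so some variable $x_i$ is absent from $p$. By maximality, $x_ip$ and $\bar x_ip$ are divisible by members $x_if'$ and $\bar x_ig'$ of $F$, where $f'$ and $g'$ divide $p$. Their resolvent divides $p$, a contradiction.

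For the second statement, let $F$ consist of all pseudo-monomials of degree at most two that vanish on the code. This set is closed under resolvents.
\end{proof}

\subsection{Gr\"obner bases}

Fix a monomial ordering $<$, and let $\LT(J)$ be the ideal of leading terms of an ideal $J$. The reduced Gr\"obner basis of $J$ has one element for each minimal monomial generator of $\LT(J)$, and any other Gr\"obner basis has at least as many~\cite{CLO}. Adding neurons that do not occur in the canonical form does not change these generators, so we may pad our examples freely.

An ordering \dfn{refines} a weight vector $w\in\mathbb{R}_{>0}^n$ if a monomial of smaller weight is always smaller. It is \dfn{graded} if it refines $(1,\dots,1)$.

\section{Main Result}\label{sec:main}

Our main result says that a short canonical form of bounded degree does not guarantee even one small Gr\"obner basis.

\begin{thm}\label{thm:main}
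The following hold for codes on $n$ neurons.
\begin{enumerate}
\item For $n\geq12$, there is a code $C$ of degree at most four, with $|\CF(J_C)|=O(n)$, such that every Gr\"obner basis of $J_C$, for every monomial ordering, has at least $3^{\lfloor n/6\rfloor}$ elements.
\item For all large $n$, there is a code $C$ of degree at most five, with $|\CF(J_C)|=O(n^2)$, such that every Gr\"obner basis of $J_C$, for every monomial ordering, has at least $3^{n-o(n)}$ elements.
\item For every code $C$, every reduced Gr\"obner basis of $J_C$ has at most $3^n$ elements.
\end{enumerate}
\end{thm}

The proof is completed in Section~\ref{sec:proof}. There are only $2^n$ squarefree monomials, so part (2) requires control of leading terms that contain squares. We begin with these.

\subsection{Leading terms and subcubes}

\begin{definition}
For a set $S$ of variables, let $C^S$ be the code on the remaining variables consisting of the words all of whose $2^{|S|}$ extensions lie in $C$. For any code $E$, let $\Delta(E)=\Delta_<(E)$ be the family of sets $A$ of its variables such that $x_A$ is {\em not} the leading term of a multilinear polynomial vanishing on $E$.
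\end{definition}

\begin{lemma}\label{lem:structure}
Let $\mu$ be a monomial. Let $S$ be the set of variables with exponent at least $2$ in $\mu$, and let $A$ be the set with exponent $1$. Then $\mu\in\LT(J_C)$ if and only if $A\notin\Delta(C^S)$.
\end{lemma}

\begin{proof}
The polynomials $x$, $\bar x$, and $x\bar x\cdot x^e$ for $e\geq0$ form a basis of $\FF[x]$. Omitting $\bar x$ leaves a basis of $\langle x\rangle$, and omitting $x$ leaves a basis of $\langle\bar x\rangle$. Write $h_T:=\prod_{x\in T}x\bar x$. Taking products, we obtain a basis of $\FF[x_1,\dots,x_n]$ consisting of the polynomials $h_T\,\nu\,\rho_y$, where $T$ is a set of variables, $\nu$ is a monomial in $T$, and $y$ is a word on the variables outside $T$.

The ideal $\langle\rho_v\rangle$ is spanned by the basis elements for which $v$ extends $y$. So $J_C$ is spanned by those with $y\notin C^T$. The $\rho_y$ with $y\notin C^T$ span the space $L(C^T)$ of multilinear polynomials vanishing on $C^T$. Hence
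\[
J_C~=~\bigoplus_{T,\,\nu} h_T\,\nu\,L(C^T)~.
\]
For nonzero $f\in L(C^T)$, the leading term of $h_T\nu f$ is $x_T^2\,\nu\,\LT(f)$, and this monomial determines $T$ and $\nu$. Leading terms from different summands therefore cannot cancel, and the lemma follows.
\end{proof}

Taking $S=\emptyset$ shows that $\Delta(C)$ is closed under taking subsets.

\begin{example}
Let $C=\{00,11\}$ and $x_1>x_2$. Then $\Delta(C)=\{\emptyset,\{x_2\}\}$, and $C^S$ is empty for $S\neq\emptyset$. So $\LT(J_C)=\langle x_1,x_2^2\rangle$.
\end{example}

The next lemma certifies that a monomial is not a leading term.

\begin{lemma}\label{lem:certificate}
Let $A$ be a set of variables of a code $E$. For each variable $x\notin A$, let $\varphi(x)$ be $0$, $1$, or a variable in $A$ that is smaller than $x$. If all $2^{|A|}$ solutions of the equations $x=\varphi(x)$ lie in $E$, then $A\in\Delta(E)$.
\end{lemma}

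\begin{proof}
Suppose that a multilinear polynomial with leading term $x_A$ vanishes on $E$. Substitute $\varphi(x)$ for each $x\notin A$, and then replace every positive exponent by $1$. This fixes $x_A$ and sends each other term either to $0$ or to a monomial no larger than itself. The result is a nonzero multilinear polynomial that vanishes on all of $\{0,1\}^A$, which is impossible.
\end{proof}

\subsection{A code of degree four}\label{sec:four}

Our first construction pairs up the variables so that no resolvents exist. Suppressing resolvents with extra variables is a familiar device for formulas given by their prime implicates; compare~\cite{coste}.

Take disjoint sets $V_1,\dots,V_m$ of size three, with $m\geq2$. Give each element $v$ two variables $x_v,y_v$, and put $\alpha_v:=x_vy_v$ and $\beta_v:=\bar x_v\bar y_v$. Let $C$ be the code on $6m$ neurons that is the zero set of
\begin{equation}\label{eq:four}
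\beta_v\ \ (v\in V_1),\qquad
\alpha_u\beta_v\ \ (u\in V_i,\ v\in V_{i+1},\ 1\leq i<m),\qquad
\alpha_v\ \ (v\in V_m)~.
\end{equation}

\begin{prop}\label{prop:four}
This code has degree at most four, and $|\CF(J_C)|\leq 9m$. For every monomial ordering, $\LT(J_C)$ has at least $3^m$ squarefree minimal generators.
\end{prop}

\begin{proof}
Any two of the pseudo-monomials in~\eqref{eq:four} have opposite literals in an even number of variables. So there are no resolvents, and the first statement follows from Lemma~\ref{lem:quine}.

Fix an ordering. By symmetry, we may assume that $x_v>y_v$ for all $v$. Choose $v_i\in V_i$ for each $i$, and consider
\[
\prod_{i=1}^m(\alpha_{v_i}+\beta_{v_i})~=~\prod_{i=1}^m(x_{v_i}+y_{v_i}+1)~.
\]
When the left side is expanded, each summand begins with a $\beta$, ends with an $\alpha$, or has an $\alpha$ followed immediately by a $\beta$. Hence the product lies in $J_C$. Its leading term is $x_{v_1}\cdots x_{v_m}$.

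To see that this is a minimal generator, fix $j$ and let $A:=\{x_{v_i}\mid i\neq j\}$. Set $y_{v_i}=1$ for $i<j$ and $y_{v_i}=0$ for $i>j$. For every other $v$, including $v_j$, set $(x_v,y_v)=(0,1)$. Whatever values the variables in $A$ take, $\beta_v=0$ for $v\in V_1\cup\dots\cup V_j$, and $\alpha_v=0$ for $v\in V_j\cup\dots\cup V_m$. So all of~\eqref{eq:four} vanishes. By Lemmas~\ref{lem:certificate} and~\ref{lem:structure}, $x_A\notin\LT(J_C)$. The $3^m$ choices of $(v_1,\dots,v_m)$ thus give distinct minimal generators.
\end{proof}

\subsection{A code of degree five}\label{sec:five}

In the second construction, almost all neurons are arranged in short rows. The remaining neurons select a row and a pattern, and require that row to fit that pattern. A leading term will have to rule out every pattern in every row.

Fix $k\geq1$ and $m\geq2$, and put $b:=3k+1$. A \dfn{pattern} is a code on $b$ neurons of one of two kinds.
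\begin{itemize}
\item A \dfn{zero pattern} is the zero set of some $k+2$ variables.
\item A \dfn{matching pattern} is given by $k+1$ disjoint pairs $\{y,y'\}$ of variables. It is the zero set of the pseudo-monomials $y\bar y'$ and $\bar yy'$, so it requires $y=y'$ for each pair.
\end{itemize}
List all patterns as $K_1,\dots,K_t$, and note that $2\leq t\leq 2^b+b!\leq b^b$. Let $F_\theta$ be the set of pseudo-monomials defining $K_\theta$. It has at most $b$ elements and no resolvents, so it is complete.

A \dfn{selector} with $m$ positions has variables $z_1,\dots,z_{m-1}$ and $r_1,\dots,r_m$. With the conventions $z_0=1$ and $z_m=0$, its code $\Sigma_m$ is the zero set of
\[
\bar z_{j-1}z_j,\qquad r_j\bar z_{j-1},\qquad r_jz_j\qquad(1\leq j\leq m)~.
\]
By Lemma~\ref{lem:quine}, $\Sigma_m$ has degree at most two. It has two codewords, or \dfn{states}, for each position $j$. In both, $z_i=1$ exactly for $i<j$, and $r_i=0$ for $i\neq j$. The state $\off_j$ has $r_j=0$, and the state $\on_j$ has $r_j=1$. Observe that $\off_j$ and $\off_{j+1}$ differ only in $z_j$.

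Our code has the following variables: $m$ rows $X_1,\dots,X_m$ of $b$ variables each, a selector $(z,r)$ with $m$ positions, a selector $(z',r')$ with $t$ positions, and three more variables $a,c,c'$. This makes $m(b+2)+2t+1$ neurons. Let $C$ be the zero set of the following set $F$ of pseudo-monomials, where $1\leq j\leq m$ and $1\leq\theta\leq t$:
\begin{enumerate}[(F1)]
\item the canonical forms of the two selectors;
\item $\bar a\,\bar r_j\,z_{j-1}\bar z_j\,(c+j)$ \ and \ $\bar a\,\bar r'_\theta\,z'_{\theta-1}\bar z'_\theta\,(c'+\theta)$;
\item $a\,r_j\,r'_\theta\,p(X_j)$ for $p\in F_\theta$.
\end{enumerate}
Here integers are read modulo $2$, so $c+j$ and $c'+\theta$ are literals.

\begin{prop}\label{prop:five-cf}
The set $F$ is complete. Hence $C$ has degree at most five, and $|\CF(J_C)|=O(m^2+t^2+mtb)$.
\end{prop}

\begin{proof}
Let $Q$ be a subcube that lies in no $Q(f)$ with $f\in F$. We must find a codeword in $Q$. Because $Q$ is a product, we may choose values for different groups of variables independently. By (F1), $Q$ allows at least one state of each selector. We will always put the selectors in such states, so that (F1) vanishes.

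{\sc Case 1: $Q$ forces $a=0$.} Then (F3) vanishes. Choose a state of the first selector and a value of $c$ allowed by $Q$. Suppose that one of this selector's polynomials in (F2) equals $1$, say the one with index $j$. Then the state is $\off_j$ and $c+j=1$. Since $Q$ does not lie in the subcube of that polynomial, one of its variables $r_j,c,z_{j-1},z_j$ is free on $Q$. Flip that variable. Flipping $r_j$ gives the state $\on_j$, and flipping $c$ gives $c+j=0$. Flipping $z_{j-1}$ or $z_j$ gives a state $\off_{j\pm1}$, where $c+j\pm1=0$. In each case all of this selector's polynomials in (F2) now vanish. The second selector is handled in the same way.

{\sc Case 2: $Q$ allows $a=1$ and an off state of some selector.} Choose these. Then (F2) vanishes because $a=1$, and (F3) vanishes because a selector is off.

{\sc Case 3: $Q$ allows $a=1$ and no off state of either selector.} Choose allowed states $\on_j$ and $\on_\theta$. Then (F2) vanishes for both values of $a$. Also, $Q$ forces $r_j=r'_\theta=1$, since flipping either would give an off state. If $Q$ allows $a=0$, choose that value, and (F3) vanishes. Otherwise $Q$ forces $a\,r_j\,r'_\theta=1$. The projection of $Q$ to the row $X_j$ then lies in no $Q(p)$ with $p\in F_\theta$. As $F_\theta$ is complete, we can choose $X_j\in K_\theta$, and again (F3) vanishes.
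\end{proof}

Let $S_0:=\{a,c,c'\}$. An off state violates (F2) for $a=0$ and a suitable value of $c$ or $c'$. When both selectors are on, only (F3) can be violated. Therefore
\begin{equation}\label{eq:reduction}
C^{S_0}~=~\bigcup_{j,\,\theta}\ \{\text{words with selector states $\on_j$ and $\on_\theta$, and with } X_j\in K_\theta\}~.
\end{equation}

Now fix any monomial ordering.

\begin{definition}
Let $y^*$ be the largest variable of a row. A pair $(S,A)$ of subsets of that row is \dfn{admissible} if the row is a disjoint union $\{y^*\}\cup S\cup A\cup Z$, with $|S|=|A|=|Z|=k$, and some bijection $A\to Z$ sends each variable to a larger one.
\end{definition}

\begin{example}
For $k=1$ and a row $y_1>y_2>y_3>y_4$, the monomials $x_S^2x_A$ of the admissible pairs are $y_2^2y_4$, $y_3^2y_4$, and $y_3y_4^2$.
\end{example}

Once $S$ is chosen, the possible splittings of the other $2k$ variables into $A$ and $Z$ are the ballot sequences, which are counted by a Catalan number. So, for every ordering, the number of admissible pairs in a row is
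\begin{equation}\label{eq:count}
g_k~:=~\binom{3k}{k}\frac1{k+1}\binom{2k}{k}~=~\frac{(3k)!}{(k!)^3\,(k+1)}~\geq~\frac{3^b}{b^4}~.
\end{equation}
The inequality holds because $(3k)!/(k!)^3$ is the largest of at most $b^2$ trinomial coefficients with sum~$3^{b-1}$.

\begin{prop}\label{prop:five-gb}
For every monomial ordering, $\LT(J_C)$ has at least $g_k^{\,m}$ minimal generators.
\end{prop}

\begin{proof}
Choose an admissible pair $(S_j,A_j)$ in each row $X_j$, with corresponding $y_j^*$ and $Z_j$. Put $S:=\bigcup_jS_j$ and $A:=\bigcup_jA_j$, and let $\mu:=x_S^2x_A$. We will prove that
\begin{equation}\label{eq:minimal}
\mu\,x_{S_0}^2\in\LT(J_C),\qquad\text{but}\qquad(\mu/y)\,x_{S_0}^2\notin\LT(J_C)\ \text{ for all }y\in S\cup A~.
\end{equation}
This suffices. Indeed, a minimal generator dividing $\mu\,x_{S_0}^2$ must then have row part exactly $\mu$, and there are $g_k^{\,m}$ choices for $\mu$.

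For the first assertion, Lemma~\ref{lem:structure} shows that it is enough for $x_A$ to vanish on $C^{S_0\cup S}$. Take a word of this code. By~\eqref{eq:reduction}, its selectors are in states $\on_j$ and $\on_\theta$, and $X_j\in K_\theta$ for all values of the variables in $S_j$. So no variable of $S_j$ occurs in $F_\theta$. A matching pattern involves $2k+2$ variables, while only $2k+1$ variables of the row lie outside $S_j$. Hence $K_\theta$ is a zero pattern. Its $k+2$ variables cannot all lie in $Z_j\cup\{y_j^*\}$, so one of them is in $A_j$. Thus $x_A=0$ at this word.

For the second assertion, let $y$ belong to the row $X_j$.

{\sc Case 1: $y\in A_j$.} Let $K_\theta$ be the zero pattern on $Z_j\cup\{y_j^*,y\}$. Put the selectors in states $\on_j$ and $\on_\theta$, and set all row variables outside $S\cup(A\setminus\{y\})$ to $0$. By~\eqref{eq:reduction}, every assignment to $A\setminus\{y\}$ then gives a word of $C^{S_0\cup S}$. Lemma~\ref{lem:certificate} yields $A\setminus\{y\}\in\Delta(C^{S_0\cup S})$.

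{\sc Case 2: $y\in S_j$.} Put $S':=S\setminus\{y\}$ and $A':=A\cup\{y\}$, so that $\mu/y=x_{S'}^2x_{A'}$. Pair $A_j$ with $Z_j$ as in the definition of admissibility, and pair $y$ with $y_j^*$. These $k+1$ pairs avoid $S'$ and define a matching pattern $K_\theta$. Put the selectors in states $\on_j$ and $\on_\theta$. Set each variable of $Z_j\cup\{y_j^*\}$ equal to its partner, which is a smaller variable in $A'$, and set the other row variables outside $S'\cup A'$ to~$0$. By~\eqref{eq:reduction}, every assignment to $A'$ gives a word of $C^{S_0\cup S'}$. Lemma~\ref{lem:certificate} yields $A'\in\Delta(C^{S_0\cup S'})$.

In both cases, Lemma~\ref{lem:structure} gives $(\mu/y)\,x_{S_0}^2\notin\LT(J_C)$. This proves~\eqref{eq:minimal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) is Proposition~\ref{prop:four} with $m=\lfloor n/6\rfloor$.

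For part (2), choose $b=3k+1$ as large as possible subject to $b^b\leq\sqrt n$. Then $b\to\infty$ and $t\leq\sqrt n$. Take the code of Section~\ref{sec:five} with $m:=\lfloor(n-2t-1)/(b+2)\rfloor$, padded to $n$ neurons. By Proposition~\ref{prop:five-cf}, it has degree at most five and $|\CF(J_C)|=O(n^2)$. We have $mb=n-o(n)$ and $m\log b=o(n)$. So, by Proposition~\ref{prop:five-gb} and~\eqref{eq:count}, every Gr\"obner basis has at least $3^{mb}/b^{4m}=3^{n-o(n)}$ elements.

For part (3), Lemma~\ref{lem:structure} shows that lowering an exponent greater than $2$ to $2$ does not affect membership in $\LT(J_C)$. Hence all exponents of a minimal generator lie in $\{0,1,2\}$.
\end{proof}

\section{When is there a small Gr\"obner basis?}\label{sec:small}

We now show that degree four is the lowest for which a statement like Theorem~\ref{thm:main}(1) can hold.

\begin{thm}\label{thm:lex}
Let $C$ be a code of degree at most three on $n$ neurons. For every lexicographic ordering, each minimal generator of $\LT(J_C)$ involves at most three variables. Hence the reduced Gr\"obner basis has at most $\sum_{j\leq3}2^j\binom nj=O(n^3)$ elements.
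\end{thm}

The order $n^3$ is best possible, as the code of all words of weight at most two has $\binom n3$ monomials as its reduced Gr\"obner basis. The proof uses a standard operation from extremal set theory.

\begin{definition}
Fix a variable $x_i$. The \dfn{slices} $C_0$ and $C_1$ of $C$ are the codes on the other variables obtained by setting $x_i=0$ and $x_i=1$. The \dfn{down-shift} $D_i(C)$ is the code whose slice at $x_i=0$ is $C_0\cup C_1$ and whose slice at $x_i=1$ is $C_0\cap C_1$.
\end{definition}

The next lemma is known; see Felszeghy, R\'ath, and R\'onyai~\cite{lexgame} for the recursion, and M\'esz\'aros~\cite{meszaros} for its form in terms of down-shifts. We include the short proof.

\begin{lemma}\label{lem:lex}
For the lexicographic ordering with $x_1>\dots>x_n$, we have $\Delta(C)=D_n\cdots D_1(C)$.
\end{lemma}

\begin{proof}
Take slices with respect to $x_1$, and let $A$ be a set of other variables. A polynomial with leading term $x_A$ does not involve $x_1$, so $A\in\Delta(C)$ if and only if $A\in\Delta(C_0\cup C_1)$.

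Next, if a multilinear polynomial $x_1g+h$, with $g$ and $h$ free of $x_1$, vanishes on $C$, then $g$ vanishes on $C_0\cap C_1$. Conversely, every multilinear $g$ vanishing on $C_0\cap C_1$ arises in this way: let $h$ equal $g$ on $C_1$ and $0$ elsewhere. So $A\cup\{x_1\}\in\Delta(C)$ if and only if $A\in\Delta(C_0\cap C_1)$. The later down-shifts act on the two slices of $D_1(C)$ separately, and the lemma follows by induction on $n$.
\end{proof}

The following property is special to degree at most three.

\begin{prop}\label{prop:shift}
If $C$ has degree at most three, then so does $D_i(C)$.
\end{prop}

\begin{proof}
Let $P:=C_0\cup C_1$. Let $N$ be the common zero set of all pseudo-monomials of degree at most two, in the variables other than $x_i$, that vanish on $C_0$ or vanish on $C_1$. Then $C_0\cap C_1\subseteq N$, and $N$ has degree at most two by Lemma~\ref{lem:quine}.

{\sc Claim:} A subcube $Q$ that meets both $P$ and $N$ also meets $C_0\cap C_1$.

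Choose $u\in Q\cap P$ and $v\in Q\cap N$ at minimum Hamming distance. Let $Q(q)\subseteq Q$ be the smallest subcube containing $u$ and $v$. All its points other than $u$ are closer to $v$, so $Q(q)\cap P=\{u\}$. Suppose that $u\notin C_1$. Then $x_iq$ vanishes on $C$, so it has a divisor $f$ of degree at most three that vanishes on $C$. This $f$ cannot divide $q$, because $q(u)=1$ and $u\in P$. Thus $f=x_if'$, where $f'$ divides $q$, has degree at most two, and vanishes on $C_1$. But $f'(v)=1$, which contradicts $v\in N$. So $u\in C_1$. The same argument with $\bar x_i$ gives $u\in C_0$, and the claim is proved.

Now let $p$ be a pseudo-monomial vanishing on $D_i(C)$. Write $p$ as $q$, $\bar x_iq$, or $x_iq$, with $q$ free of~$x_i$. If $q$ vanishes on $P$, then it vanishes on $C$. It therefore has a divisor of degree at most three that vanishes on $C$, hence on $P$, and hence on $D_i(C)$.

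Otherwise $p=x_iq$, and $q$ vanishes on $C_0\cap C_1$. By the claim, $q$ vanishes on $N$, so some divisor $q'$ of degree at most two does too. Then $x_iq'$ divides $p$, has degree at most three, and vanishes on~$D_i(C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lex}]
We first treat squarefree monomials. For any lexicographic ordering, $\Delta(C)$ is a code of degree at most three, by Lemma~\ref{lem:lex} and Proposition~\ref{prop:shift}. If $A\notin\Delta(C)$, then $x_A$ vanishes on $\Delta(C)$, because $\Delta(C)$ is closed under subsets. So does a divisor of degree at most three. Thus:
\begin{equation}\label{eq:three}
\text{every set outside $\Delta(C)$ has a subset of size at most three outside $\Delta(C)$.}
\end{equation}

Now let $<$ be the given ordering, and let $x_S^2x_A$ be a minimal generator of $\LT(J_C)$, with $S\cap A=\emptyset$. By Lemma~\ref{lem:structure}, all minimal generators have this form, and $A\notin\Delta_<(C^S)$. Let $\prec$ be the lexicographic ordering obtained from $<$ by moving the variables of $S$ above all the others. Down-shift $C$ in the variables of $S$, from largest to smallest. For $T\subseteq S$, let $E_T$ be the slice of the result in which the variables of $T$ are $1$ and those of $S\setminus T$ are $0$. By Lemma~\ref{lem:lex}, for every set $B$ disjoint from $S$,
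\begin{equation}\label{eq:fiber}
T\cup B\in\Delta_\prec(C)\quad\Longleftrightarrow\quad B\in\Delta_<(E_T)~.
\end{equation}
The code $E_T$ arises from $C$ by taking the intersection of the two slices for each variable in $T$, and their union for each variable in $S\setminus T$. So $E_S=C^S$. Moreover, $E_T$ contains the projection of $C^T$ to the variables outside $S$. Indeed, these operations preserve inclusions, and they send a subcube whose free variables are exactly $T$ to its projection.

By~\eqref{eq:fiber}, $S\cup A\notin\Delta_\prec(C)$. By~\eqref{eq:three} for the ordering $\prec$, there are $T\subseteq S$ and $B\subseteq A$ with $|T|+|B|\leq3$ and $T\cup B\notin\Delta_\prec(C)$. By~\eqref{eq:fiber} again, $x_B$ is the $<$-leading term of a multilinear polynomial, in the variables outside $S$, that vanishes on $E_T$. That polynomial vanishes on $C^T$, so $x_T^2x_B\in\LT(J_C)$ by Lemma~\ref{lem:structure}. Minimality gives $T=S$ and $B=A$.
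\end{proof}

In degree two, every ordering gives a small basis. As noted earlier, this is the neural-ideal counterpart of a result in~\cite{mastrolilli}.

\begin{prop}\label{prop:two}
If $C$ has degree at most two, then, for every monomial ordering, $\LT(J_C)$ is generated in degree at most two. Hence every reduced Gr\"obner basis has $O(n^2)$ elements.
\end{prop}

\begin{proof}
We may assume that $C\neq\emptyset$. Group the variables that are nonconstant on $C$ into classes, two being in the same class if they are equal on $C$ or complementary on $C$. Represent each class by its smallest variable. Let $G$ consist of the following polynomials, with $\epsilon\in\FF$ chosen so that they vanish on $C$:
\begin{itemize}
\item $x+\epsilon$ for each constant variable $x$;
\item $x+y+\epsilon$ and $y\bar y$, for each variable $x$ whose representative is $y\neq x$;
\item the elements of $\CF(J_C)$ that involve only representatives.
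\end{itemize}
The decomposition in the proof of Lemma~\ref{lem:structure} gives $G\subseteq J_C$; for $y\bar y$, note that $C^{\{y\}}=\emptyset$. Modulo the linear polynomials, each element of $\CF(J_C)$ becomes $0$ or a member of $G$. So $G$ generates $J_C$.

The leading term of each linear member is coprime to all other leading terms. The quadratic members have distinct leading terms, since two vanishing pseudo-monomials on the same two representatives would make one of them constant or put them in one class. Thus a pair with non-coprime leading terms can be written as $f=\ell p$ and $g=\ell' q$. Here $\ell,p,q$ are literals, $p$ and $q$ involve different variables, and $\ell'\in\{\ell,\bar\ell\}$. If one of the pair is $y\bar y$, we can take $\ell'=\ell$.

Then $qf+pg$ is $0$ or $pq$, and in the latter case $pq\in G$. So the $S$-polynomial of $f$ and $g$ is a sum of members of $G$, taken from $f$, $g$, and $pq$, whose leading terms properly divide $\operatorname{lcm}(\LT(f),\LT(g))$. By the lcm form of Buchberger's criterion~\cite[Chapter 2]{CLO}, $G$ is a Gr\"obner basis.
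\end{proof}

\section{Graded orderings in degree three}\label{sec:graded}

Graded orderings are usually preferred to lexicographic ones in computations. For codes of degree three, they can be exponentially worse. The next result covers weighted orderings as well.

\begin{thm}\label{thm:graded}
Let $w\in\mathbb{R}^n_{>0}$, let $W:=\max_iw_i/\min_iw_i$, and suppose that
\[
m~:=~\left\lfloor\frac{n}{4(1+\log_2W)}\right\rfloor~\geq~2~.
\]
Then there is a code $C$ on $n$ neurons, of degree at most three and with $|\CF(J_C)|=O(n)$, such that every Gr\"obner basis of $J_C$ for an ordering that refines $w$ has at least $2^m$ elements. In particular, for $n\geq8$, one such code requires at least $2^{\lfloor n/4\rfloor}$ elements under every graded ordering.
\end{thm}

For a simple graph $\Gamma$, let $C(\Gamma)$ be the code whose neurons are the edges of $\Gamma$ and whose codewords are the edge sets of induced subgraphs. For a set $A$ of edges, let $V(A)$ be the set of vertices it covers. Then $x_A$ equals $1$ at the codeword induced by a vertex set $U$ if and only if $V(A)\subseteq U$. In particular, $x_A+x_B$ vanishes on $C(\Gamma)$ whenever $V(A)=V(B)$. We will use the binomials of even cycles, which are familiar from toric ideals of graphs~\cite{ohsugi-hibi,villarreal}.

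\begin{lemma}\label{lem:graph}
Every element of $\CF(J_{C(\Gamma)})$ has the form $x_ex_f\bar x_g$, where $e$ contains one end of $g$ and $f$ contains the other. Moreover, if $x_A$ is the smallest of the monomials $x_B$ with $V(B)=V(A)$, then $A\in\Delta(C(\Gamma))$.
\end{lemma}

\begin{proof}
Suppose that a pseudo-monomial $x_A\prod_{g\in B}\bar x_g$ vanishes on $C(\Gamma)$. Evaluating at the codeword induced by $V(A)$ shows that some $g\in B$ has both ends in $V(A)$. These ends are covered by edges $e,f\in A$, which are distinct because $g\notin A$. Then $x_ex_f\bar x_g$ is a divisor that vanishes on $C(\Gamma)$.

For the second statement, the indicator functions of the conditions $V\subseteq U$, for distinct vertex sets $V$, are linearly independent as functions of $U$. So a multilinear polynomial that vanishes on $C(\Gamma)$ and has the term $x_A$ must have another term $x_B$ with $V(B)=V(A)$. This term is larger than~$x_A$.
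\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graded}]
Let $\Gamma$ have vertices $v_0,v_1,\dots,v_m=v_0$, with $v_{j-1}$ joined to $v_j$ by two paths of length two through new vertices. It has $4m$ edges and maximum degree four. By Lemma~\ref{lem:graph}, $C:=C(\Gamma)$ has degree at most three, and its canonical form has $O(m)$ elements.

By the pigeonhole principle, some $4m$ variables have weights in one interval $[\lambda,2\lambda)$. Assign them to the edges in order of increasing weight, as follows: for $j=1,\dots,m$, take the two edges at $v_{j-1}$ on the $j$-th pair of paths, and then the two edges at $v_j$. The other variables are padding.

Choosing one path from each pair gives an induced cycle of length $2m$, and there are $2^m$ such cycles. Starting from $v_0$, the weights along such a cycle are nondecreasing. So, in one full turn in either direction, the decreases between consecutive edges add up to less than $\lambda$.

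Let $M$ and $M'$ be the two perfect matchings of the cycle, with $x_M>x_{M'}$. Since $x_M+x_{M'}$ vanishes on $C$, Lemma~\ref{lem:structure} gives $x_M\in\LT(J_C)$. The set $V(M)$ determines the cycle, so it remains to show that $x_M$ is a minimal generator.

Let $A$ be $M$ with one edge removed. Then $V(A)$ induces a path with edges $e_1,\dots,e_{2m-3}$, and $A$ consists of those with odd index. Let $B\neq A$ satisfy $V(B)=V(A)$. Then $B$ lies in this path, contains its first and last edges, and omits no two consecutive edges. It also contains an edge of even index; let $e_s$ be the first. We have $e_{s-1}\in B$, since otherwise $s>2$ and $e_{s-2}\in B$. For every odd $i$ with $e_i\notin B$, the edge $e_{i+1}$ therefore lies in $B$ and differs from $e_s$. Hence
\[
w(B)-w(A)~\geq~w(e_s)+\sum_{i\text{ odd},\ e_i\notin B}\bigl(w(e_{i+1})-w(e_i)\bigr)~>~\lambda-\lambda~=~0~.
\]
So $x_B>x_A$. By Lemmas~\ref{lem:graph} and~\ref{lem:structure}, $x_A\notin\LT(J_C)$, as required.
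\end{proof}

\begin{example}
Let $\Gamma$ be the cycle with edges $x_1,\dots,x_8$ in cyclic order. For a graded ordering, the larger of $x_1x_3x_5x_7$ and $x_2x_4x_6x_8$ is a minimal generator of $\LT(J_{C(\Gamma)})$. For a lexicographic ordering with $x_1$ largest, the polynomial $x_3x_7(x_1+x_2x_8)$ supplies the shorter leading term $x_1x_3x_7$, as Theorem~\ref{thm:lex} predicts.
\end{example}

\begin{remark}
The weights $w_i=2^{n-i}$ order the squarefree monomials lexicographically, so by Lemma~\ref{lem:structure} they give the lexicographic ideal of leading terms. Thus a ratio $W=2^{n-1}$ can give bases of polynomial size for all codes of degree three. Theorem~\ref{thm:graded} shows that $W\geq2^{\Omega(n/\log n)}$ is necessary for this.
\end{remark}

\begin{remark}
The ideal $\LT(I(C))$ is generated by the squares $x_i^2$ and the squarefree monomials in $\LT(J_C)$, because reduction modulo the $x_i\bar x_i$ preserves a squarefree leading term. Hence Theorems~\ref{thm:main}(1), \ref{thm:lex}, and~\ref{thm:graded} also hold for the vanishing ideal $I(C)$. The bound $3^{n-o(n)}$ is particular to $J_C$.
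\end{remark}

\section{Discussion}\label{sec:discussion}

Under the hypothesis of~\cite{garcia}, every reduced Gr\"obner basis has exactly the size of the canonical form. Without it, a polynomial bound survives for all orderings in degree two, and for lexicographic orderings in degree three. From degree four on, it can fail for all orderings at once, and in degree five the gap already reaches the largest possible exponential rate. Two questions remain open:
\begin{enumerate}
\item How large can the smallest Gr\"obner basis be for a code of degree four? Our bounds are $3^{\lfloor n/6\rfloor}$ and $3^n$.
\item Theorem~\ref{thm:lex} bounds the leading terms and the number of polynomials, but not the other terms. For codes of degree three, do the reduced lexicographic bases have bounded total degree?
\end{enumerate}
A positive answer to the second question would show that these bases can also be written out in full with polynomially many terms.

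\end{document}
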